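\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\sc Proof:}}{\strut\hfill$\Box$\medskip}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{Exercise Regions of Optimal Investment Stopping Problems in Finite Horizon:\\ Characterization and Recovery of the Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
A manager trades in a complete market with constant coefficients and may stop before a finite maturity, receiving a discounted payoff that depends on his wealth alone. For one option-type payoff, Guan, Li, Xu and Yi found that he stops above a free boundary, between two, or never. We determine all the exercise regions that occur when the payoff is any positive, continuous, nondecreasing, unbounded function of sublinear power growth. With $t$ the time to maturity, they are the sets $\{0<t\le s(x)\}$ for which $s$ is upper semicontinuous, $s(0)=T$, and every component of every set $\{s<\theta\}$, $0<\theta\le T$, contains a set of positive Lebesgue measure of points at which $s$ vanishes at least quadratically. No market parameter enters this condition. We also find the exercise region of the least concave improvement of a given payoff that induces stopping on a prescribed larger region, whenever some improvement does so. Finally, on each component of $\{s<T\}$, the concave hull of the payoff is determined by the exercise region, the risk aversion on $\{s=0\}$, and two boundary data.

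\bigskip
\noindent{\bf Keywords}: Inverse problem; Free boundary; Optimal investment; Optimal stopping; Dual transformation; Perron's method.

\bigskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 35R30; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

An investor who may leave the market early has to choose a portfolio and a stopping time together. The second decision is described by the exercise region, which is the set of wealth levels and dates at which leaving is optimal. Karatzas-Wang (2000) developed the duality theory of such problems. Jian-Li-Yi (2014) used a dual transformation to study the free boundary for a shifted power utility in finite horizon, and Ma-Xing-Zheng (2019) treated utilities whose duals are sums of powers. Guan-Li-Xu-Yi (2015) considered the nonconcave payoff
\begin{equation}\label{option}
g(x)=\frac1\gamma\big[(x-b)^++K\big]^\gamma
\end{equation}
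of a manager who is paid with a call option, as in Carpenter (2000). According to the parameters, their manager stops at positive wealth above one free boundary, inside a band between two free boundaries, or not at all.

Since a single option already produces several pictures, it is natural to ask for the whole list. \emph{Which sets are the exercise region of some payoff, and how much of the payoff can be read from its exercise region?} The first question asks which stopping rules a principal can induce by a contract written on wealth alone, when the manager remains free to trade. The second asks what the stopping rule reveals about the manager. We have not found either question treated for mixed control and stopping.

The closest earlier work concerns stopping without control. Kruse-Strack (2019) show, under a single crossing condition, that regular cut-off regions for a given diffusion can be implemented by a transfer depending on time alone, and that the transfer is unique up to a constant. McConnell (1991) and De Angelis (2018) connect the stopping boundaries of Brownian motion, for gains depending on space alone, with Rost's solution of the Skorokhod embedding problem. De Angelis (2022) derives the local geometry of the stopping set from a given nonsmooth gain, and we follow him in describing the boundary as a function of space. Hobson-Klimmek (2011) recover a diffusion from perpetual stopping values. In investment without stopping, the utility is recovered from the consumption and portfolio rules by He-Huang (1994) and Cox-Hobson-Ob\l\'oj (2014), and from the value function in the recent preprint \cite{Inv}.

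These results do not transfer to our problem through duality. The dual problem is a stopping problem without control, but its obstacle must be convex, and the change of variable between the dual state and wealth depends on the unknown payoff. The two problems also have different answers. In Figure 4.1 of Guan-Li-Xu-Yi (2015) the dual continuation region opens from a single point at maturity. We shall see that this never happens in the wealth variable.

We work with constant coefficients, a nonzero risk premium, an interest rate $r\ge0$ and a discount rate $\beta>0$. Payoffs are positive, continuous, nondecreasing, unbounded and of sublinear power growth. There are three main results.

First, we characterize the exercise regions (Theorem \ref{thm:char}). Besides closedness, monotonicity in time and stopping at zero wealth, there is exactly one restriction, the valley condition (Z) of Section 2.2. It is the same in every market. No connectedness or regularity of the region is assumed.

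Second, suppose that a payoff can be raised so that stopping becomes optimal on a prescribed larger region. Then there is a least concave payoff that does so, and its exercise region is obtained from the prescribed one by an explicit filling of valleys (Theorem \ref{thm:least}).

Third, consider two payoffs with the same exercise region and the same risk aversion at those wealth levels where early stopping never occurs. Their concave hulls agree on a continuation interval of the initial date as soon as they agree at its two ends (Theorem \ref{thm:ident}). For $\beta\ge r$ and a continuation interval $(0,M)$ this yields existence and uniqueness for the inverse problem (Corollary \ref{cor:unique}).

The construction follows the idea of Perron's method (see Ishii (1987)), applied to the obstacle instead of the solution. The difficulty is to show that the least obstacle creates no avoidable stopping. We do this with a perturbation at points of Lebesgue density and with the strong maximum principle for the dual equation.

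Section 2 sets up the model and the valley condition. Section 3 collects the facts about the dual problem, which are essentially known. Section 4 proves that the valley condition is necessary, and Section 5 constructs a payoff from a region. Section 6 treats uniqueness, and Section 7 concludes.

\section{Model Formulation}

\subsection{The manager's problem}

Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration. The interest rate $r\ge0$, the vector of excess returns $\mu\ne0$, the invertible volatility matrix $\sigma$ and the discount rate $\beta>0$ are constant. Put $a=|\sigma^{-1}\mu|>0$. Wealth evolves as
\[
dX_u=(rX_u+\mu'\pi_u)\,du+\pi_u'\sigma\,dW_u,\qquad X_0=x\ge0 .
\]
A portfolio $\pi$ is admissible if it is progressively measurable, almost surely locally square integrable, and keeps $X\ge0$.

A \emph{payoff} is a continuous, nondecreasing, unbounded function $g:[0,\infty)\to(0,\infty)$ such that $g(x)\le C(1+x^\gamma)$ for some $C>0$ and $\gamma\in(0,1)$. The function \eqref{option} with $K>0$ and $0<\gamma<1$ is an example. The concave hull $\varphi$ of $g$ is again a payoff. It is strictly increasing, satisfies $\varphi(0)=g(0)$, and is affine on each component of $\{\varphi>g\}$.

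Throughout the paper, $t$ denotes the \emph{time left to maturity}. The value function is
\[
V(x,t)=V^g(x,t)=\sup_{\pi,\ \tau\le t}E\big[e^{-\beta\tau}g(X_\tau)\big],\qquad x\ge0,\ t>0,
\]
where $\tau$ is a stopping time. It is nondecreasing in $t$ and in $g$, and $V(0,t)=g(0)$. For constants $\lambda>0$ and $C\ge0$ we have $V^{\lambda g}=\lambda V^g$ and $V^{g+C}\le V^g+C$. Fix $T\in(0,\infty)$. The \emph{exercise region} and the \emph{critical horizon} of $g$ are
\begin{align*}
\mathcal{ER}_g&=\{(x,t)\in[0,\infty)\times(0,T]: V(x,t)=g(x)\},\\
s_g(x)&=\sup\{t\in(0,T]:V(x,t)=g(x)\},\qquad \sup\emptyset=0 .
\end{align*}

We call $x$ a \emph{regular point} of a concave function $P$ if the right derivative $P'_+$ is differentiable at $x$. Almost every point is regular, $P$ has a second order Taylor expansion at each regular point, and $P''$ is the density of the absolutely continuous part of $dP'_+$. At a regular point define
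\[
\cH P=\sup_{\pi\in\mathbb R^n}\Big\{\frac12|\sigma'\pi|^2P''+\mu'\pi P'\Big\}+rxP'-\beta P .
\]
Thus $\cH P=+\infty$ if $P''=0<P'$, and
\begin{equation}\label{H}
\cH P=\frac{a^2(P')^2}{2|P''|}+rxP'-\beta P\qquad\mbox{if }P''<0 .
\end{equation}

\subsection{Barriers and the valley condition}

A \emph{barrier} is an upper semicontinuous function $s:[0,\infty)\to[0,T]$ with $s(0)=T$. A \emph{valley} of $s$ at level $\theta\in(0,T]$ is a connected component of the open set $\{s<\theta\}$. It is an interval $(p,q)$ with $0\le p<q\le\infty$, and $s\ge\theta$ at its finite endpoints. The set of \emph{quadratic zeros} of $s$ is
\[
Z(s)=\{x>0:\ \mbox{there is }C\mbox{ such that }s(z)\le C(z-x)^2\mbox{ for all }z\ge0\}.
\]
Call a valley \emph{good} if it meets $Z(s)$ in a set of positive Lebesgue measure. The valley condition is
\begin{equation}\tag{Z}
\mbox{every valley of $s$ is good.}
\end{equation}
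The \emph{filling} of a barrier $s$ (see Fig 2.1) is
\begin{equation}\label{fill}
\widehat s(x)=\inf\{\theta\in(0,T]:\ x\mbox{ lies in a good valley of $s$ at level }\theta\},\qquad\inf\emptyset=T .
\end{equation}

\begin{center}
\begin{picture}(280,115)(-15,-30)
\put(0,0){\vector(1,0){255}}\put(0,0){\vector(0,1){80}}
\put(258,-3){$x$}\put(-10,74){$t$}
\thicklines
\put(0,0){\line(1,0){40}}\put(200,0){\line(1,0){45}}
\qbezier(40,0)(60,30)(80,60)\qbezier(80,60)(100,40)(120,20)
\qbezier(120,20)(140,32.5)(160,45)\qbezier(160,45)(180,22.5)(200,0)
\thinlines
\multiput(95,45)(6,0){11}{\line(1,0){3}}
\put(126,49){$\widehat s$}\put(117,9){$s$}
\put(8,-13){$Z(s)$}\put(210,-13){$Z(s)$}
\put(25,-32){Fig 2.1 \ A barrier and its filling.}
\end{picture}
\end{center}

\begin{lemma}\label{lem:fill}
We have $\widehat s\ge s$. If $s_1\ge s$ is a barrier satisfying {\rm(Z)}, then $s_1\ge\widehat s$. In particular, $\widehat s=s$ if $s$ satisfies {\rm(Z)}.
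\end{lemma}
\begin{proof}
The first claim is clear. Let $s_1(x)<\theta\le T$. The valley of $s_1$ at level $\theta$ containing $x$ is good and lies in a valley of $s$ at the same level. The latter is good because $Z(s_1)\subset Z(s)$. Hence $\widehat s(x)\le\theta$.
\end{proof}

\section{Dual Problem}

Let $\zeta_u=\exp\{-(r+a^2/2)u-(\sigma^{-1}\mu)'W_u\}$ and $Y_u=e^{\beta u}\zeta_u$. For every admissible portfolio, $\zeta X$ is a nonnegative local martingale. Given a payoff $g$, put
\[
\psi(y)=\max_{x\ge0}\,(g(x)-xy)=\max_{x\ge0}\,(\varphi(x)-xy),\qquad y>0 .
\]
This function is convex and nonincreasing, with $\psi(0+)=\infty$ and $\psi(\infty)=g(0)$, and $\varphi(x)=\inf_{y>0}(\psi(y)+xy)$. Convexity gives $|y\psi'_\pm(y)|\le2\psi(y/2)$, so
\begin{equation}\label{growth}
\psi(y)+|y\psi'_\pm(y)|\le C\big(1+y^{-\gamma/(1-\gamma)}\big).
\end{equation}
Define
\[
v(y,t)=\sup_{\tau\le t}E\big[e^{-\beta\tau}\psi(yY_\tau)\big],\qquad
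\cL v=\frac{a^2}2y^2v_{yy}+(\beta-r)yv_y-\beta v .
\]
Then $v$ is convex and nonincreasing in $y$, nondecreasing in $t$, and $v(\cdot,0)=\psi$.

We use the following standard facts of optimal stopping (see Peskir-Shiryaev (2006)). The process $e^{-\beta u}v(yY_u,t-u)$ is a supermartingale. It is a martingale up to the first entry time $\tau^*$ of $(yY_u,t-u)$ into $\{v=\psi\}$, and $\tau^*$ is optimal. Consequently $v_t\ge\cL v$ in the sense of distributions, and $v$ is a smooth solution of $v_t=\cL v$ in $\{v>\psi\}$.

We also use the strong maximum principle (Friedman (1964), Chapter 2). If a nonnegative solution of $w_t=\cL w$ in an open set vanishes at a point, then it vanishes along every horizontal segment through that point, and every vertical segment going from it towards smaller $t$, that stays in the set.

Part (i) of the next lemma follows Jaillet-Lamberton-Lapeyre (1990). For smooth fit in time in a more general setting, see De Angelis (2022).

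\begin{lemma}\label{lem:dual}
{\rm(i)} The function $v$ is continuous for $y>0$, $t\ge0$. For $t>0$, the weak derivatives $v_t$ and $v_{yy}$ are locally bounded and $v_y$ is continuous.

{\rm(ii)} Let $t>0$. If $v(y,t)=\psi(y)$, then $v_t(y,t)$ exists and equals $0$. If $v(y,t)>\psi(y)$, then $v_t(y,t)>0$.
\end{lemma}
\begin{proof}
(i) By scaling, with $B$ a one-dimensional Brownian motion,
\[
v(y,t)=\sup_{\tau\le1}E\Big[e^{-\beta t\tau}\psi\Big(ye^{(\beta-r-a^2/2)t\tau+a\sqrt tB_\tau}\Big)\Big].
\]
By \eqref{growth}, $v$ is locally Lipschitz in $(y,\sqrt t)$. The distributional inequalities
\[
0\le\frac{a^2}2y^2v_{yy}\le v_t-(\beta-r)yv_y+\beta v
\]
then bound $v_{yy}$ locally for $t>0$. So $v(\cdot,t)$ is differentiable for each $t>0$, and $v_y$ is jointly continuous because $v$ is continuous and convex in $y$.

(ii) Suppose $v(y,t)=\psi(y)$. Then $v(y,\cdot)$ is constant on $[0,t]$. Let $\tau_h$ be the entry time $\tau^*$ for the starting point $(y,t+h)$, and put $\eta=\inf\{u:|\log Y_u|\ge1\}\wedge(t/2)$ and $\rho=\tau_h\wedge\eta$. For $0<h<1$,
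\[
0\le v(y,t+h)-v(y,t)\le E\Big[e^{-\beta\rho}\big(v(yY_\rho,t+h-\rho)-v(yY_\rho,t-\rho)\big)\Big]\le Ch\,\mathbb P(\tau_h>\eta),
\]
since the integrand vanishes on $\{\tau_h\le\eta\}$. Now $\tau_h\le\inf\{u\ge h:Y_u=1\}$, which tends to $0$ almost surely as $h\downarrow0$. Hence $v_t(y,t)=0$.

Suppose $v(y,t)>\psi(y)$, and let $t_0<t$ be the largest time with $v(y,t_0)=\psi(y)$. In $\{v>\psi\}$ the function $v_t$ is a nonnegative solution of $w_t=\cL w$. If $v_t(y,t)=0$, then $v_t(y,\cdot)=0$ on $(t_0,t]$, and so $v(y,t)=\psi(y)$, a contradiction.
\end{proof}

From now on we set $V(x,0)=\varphi(x)$. The next theorem shows that this is the continuous extension, as Guan-Li-Xu-Yi (2015) proved for \eqref{option}. The duality argument is that of Karatzas-Wang (2000).

\begin{theorem}\label{thm:dual}
For $x\ge0$, $y>0$ and $t\ge0$,
\begin{equation}\label{conj}
V(x,t)=\inf_{y>0}\,(v(y,t)+xy),\qquad v(y,t)=\max_{x\ge0}\,(V(x,t)-xy).
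\end{equation}
In particular $V^g=V^\varphi$. The function $V$ is continuous on $[0,\infty)^2$, and $e^{-\beta u}V(X_u,t-u)$ is a supermartingale for every admissible portfolio. For $x,t>0$ the infimum is attained, exactly at those $y$ with $v_y(y,t)=-x$, and for any such $y$,
\begin{equation}\label{contact}
V(x,t)=\varphi(x)\iff v(y,t)=\psi(y).
\end{equation}
\end{theorem}
\begin{proof}
The case $t=0$ of \eqref{conj} holds by definition, so let $t>0$. From
\[
e^{-\beta\tau}g(X_\tau)\le e^{-\beta\tau}\psi(yY_\tau)+y\zeta_\tau X_\tau
\]
we get $V(x,t)\le v(y,t)+xy$. For $x=0$, the first identity follows from $v(y,t)\le E[\psi(y\min_{u\le t}Y_u)]\to g(0)$ as $y\to\infty$.

Let $x>0$. Since $v\ge\psi$, the function $v(y,t)+xy$ tends to infinity at both ends of $(0,\infty)$. Let $y$ be a minimizer and let $\tau^*$ be optimal for $v(y,t)$. The convex function $z\mapsto E[e^{-\beta\tau^*}\psi(zY_{\tau^*})]$ touches the differentiable function $v(\cdot,t)$ from below at $y$. So it has derivative $-x$ there, which means that
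\[
x=E[\zeta_{\tau^*}\xi],\qquad \xi=-\psi'_+(yY_{\tau^*})\ge0 .
\]
Here $\xi$ is the smallest maximizer of $z\mapsto\varphi(z)-zyY_{\tau^*}$. It cannot lie in an open interval where $\varphi$ is affine, so $g(\xi)=\varphi(\xi)$. By martingale representation there is an admissible portfolio with $X_0=x$ and $X_{\tau^*}=\xi$. It yields $E[e^{-\beta\tau^*}g(\xi)]=v(y,t)+xy$. This proves the first identity. The second follows by taking $x=-v_y(y,t)$.

For $x>0$ the minimizers stay locally in a compact subset of $(0,\infty)$, so $V$ is continuous there, up to $t=0$. At $x=0$ it is upper semicontinuous by \eqref{conj} and takes its minimum value $g(0)$, so it is continuous. Next,
\[
e^{-\beta u}V(X_u,t-u)=\inf_{y\in\mathbb Q,\ y>0}\big\{e^{-\beta u}v(yY_u,t-u)+y\zeta_uX_u\big\}
\]
is an infimum of nonnegative supermartingales, and hence is one.

Finally, let $v_y(y,t)=-x$. If $V(x,t)=\varphi(x)$, then $v(y,t)=\varphi(x)-xy\le\psi(y)$. If $v(y,t)=\psi(y)$, then $\psi$ touches $v(\cdot,t)$ from below at $y$. So $\psi'(y)=-x$ and $\varphi(x)=\psi(y)+xy=V(x,t)$.
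\end{proof}

\section{The exercise region of a given payoff}

In this section $\varphi$ is a concave payoff and $V=V^\varphi$. We start with a local comparison principle.

\begin{lemma}\label{lem:comp}
Let $0\le p<q\le\infty$, let $J$ be the closure of $(p,q)$ in $[0,\infty)$, and let $\theta>0$, $\kappa\ge0$. Let $P\ge\varphi$ be continuous and concave on $J$, with $\cH P\le\kappa$ almost everywhere. If
\[
V(x,t)\le P(x)+\kappa t,\qquad 0\le t\le\theta,
\]
holds at the finite endpoints of $J$, then it holds for all $x\in J$.
\end{lemma}
\begin{proof}
Fix $x\in(p,q)$, $t\le\theta$, a portfolio $\pi$ and a stopping time $\tau\le t$. Let $\eta$ be the exit time of $X$ from $(p,q)$, and put $M_u=e^{-\beta u}(P(X_u)+\kappa(t-u))$. Apply the It\^o-Tanaka formula before $\eta\wedge t$. The singular part of $dP'_+$ contributes a nonincreasing term. The remaining drift is at most
\[
e^{-\beta u}\Big[\frac12|\sigma'\pi_u|^2P''(X_u)+(rX_u+\mu'\pi_u)P'_-(X_u)-\beta P(X_u)-\kappa\Big].
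\]
This is nonpositive when $X_u$ is outside a fixed Lebesgue null set. By the occupation time formula, $\pi_u=0$ for almost all $u$ at which $X_u$ is in that set. The drift is then nonpositive too, because $rzP'_-(z)-\beta P(z)\le\kappa$ holds almost everywhere, hence everywhere by left continuity.

Localization and Fatou's lemma give $P(x)+\kappa t\ge E[M_{\tau\wedge\eta}]$. On $\{\tau<\eta\}$ we have $M_\tau\ge e^{-\beta\tau}\varphi(X_\tau)$. On $\{\eta\le\tau\}$, the boundary condition and Theorem \ref{thm:dual} give
\[
M_\eta\ge e^{-\beta\eta}V(X_\eta,t-\eta)\ge E\big[e^{-\beta\tau}\varphi(X_\tau)\,\big|\,\mathcal F_{\tau\wedge\eta}\big].
\]
Take expectations, and then the supremum over $\pi$ and $\tau$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $x_0>0$.

{\rm(i)} If $x_0$ is a regular point of $\varphi$ and $\cH\varphi(x_0)>0$, then $x_0\in Z(s_\varphi)$. In particular $s_\varphi(x_0)=0$.

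{\rm(ii)} Let $P$ be a strictly concave quadratic polynomial with $P(x_0)=\varphi(x_0)$, with $P>\varphi$ in a punctured neighborhood of $x_0$, and with $\cH P(x_0)<0$. Then $s_\varphi(x_0)>0$.
\end{lemma}
\begin{proof}
(i) Write $h=x-x_0$, and let $Q$ be the second order Taylor polynomial of $\varphi$ at $x_0$ minus $\eps h^2$. We can choose a constant vector $\pi$, and then small $\eps,c>0$ and $\delta\in(0,x_0/2)$, so that for $|h|\le2\delta$,
\[
\frac12|\sigma'\pi|^2Q''+(rx+\mu'\pi)Q'-\beta Q\ge c,\qquad \varphi-2\eps h^2\le Q\le\varphi .
\]
Start from $x$ with $|h|\le\delta$. Hold $\pi$ and stop at $t\wedge\eta$, where $\eta$ is the exit time from $(x_0-2\delta,x_0+2\delta)$. For $t\le T$, It\^o's formula gives
\[
V(x,t)\ge Q(x)+ce^{-\beta T}E[t\wedge\eta]\ge\varphi(x)-2\eps h^2+ce^{-\beta T}\,\frac tT\,E[T\wedge\eta].
\]
The coefficients of $X$ are bounded before $\eta$, so $E[T\wedge\eta]$ has a positive lower bound for $|h|\le\delta$. Hence $s_\varphi(x)\le Ch^2$ for $|h|\le\delta$. As $s_\varphi\le T$, this holds for all $x$ with a larger $C$.

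(ii) On a small interval $J$ centered at $x_0$ we have $\cH P\le0$ and $P\ge\varphi$, with $P>\varphi$ at the endpoints. By continuity, $V(\cdot,t)\le P$ at the endpoints for small $t$. Lemma \ref{lem:comp} gives $V(x_0,t)\le\varphi(x_0)$ for these $t$.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $g$ be a payoff with concave hull $\varphi$. Then $s_g=s_\varphi$, this function is a barrier satisfying {\rm(Z)}, and $\mathcal{ER}_g=\{(x,t):0<t\le s_g(x)\}$.
\end{theorem}
\begin{proof}
The function $V=V^g=V^\varphi$ is continuous and nondecreasing in $t$. This gives the formula for $\mathcal{ER}_g$. It also shows that $\{s_g\ge\theta\}=\{V(\cdot,\theta)=g\}$ is closed and contains $0$ for $0<\theta\le T$. So $s_g$ is a barrier.

Where $g=\varphi$, we have $s_g=s_\varphi$. Where $g<\varphi$, we have $s_g=0$ because $V\ge\varphi$. There $s_\varphi=0$ as well by Lemma \ref{lem:point}(i), because $\varphi$ is locally affine with positive slope.

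Let $(p,q)$ be a valley at level $\theta$ that is not good. By Lemma \ref{lem:point}(i), $\cH\varphi\le0$ almost everywhere in it. At its finite endpoints, $V(\cdot,t)=\varphi$ for $t\le\theta$. Lemma \ref{lem:comp} with $P=\varphi$ and $\kappa=0$ gives $s_\varphi\ge\theta$ on $(p,q)$, a contradiction.
\end{proof}

\section{The payoff for a given exercise region}

Fix a payoff $g_0$, with concave hull $\varphi_0$, and a barrier $s\ge s_{g_0}$. We think of $g_0$ as the existing contract. Let
\[
\cA=\{\chi:\ \chi\mbox{ is a concave payoff},\ \chi\ge g_0,\ s_\chi\ge s\}.
\]
By Theorem \ref{thm:nec}, $\cA$ contains the concave hull of every payoff $g\ge g_0$ with $s_g\ge s$. Assume that $\cA\neq\emptyset$, and define
\begin{equation}\label{least}
\varphi(x)=\inf_{\chi\in\cA}\chi(x).
\end{equation}
In the next three lemmas, $V$, $v$ and $\psi$ belong to this $\varphi$.

\begin{lemma}\label{lem:cut}
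{\rm(i)} $\varphi\in\cA$.

{\rm(ii)} If $s_\varphi(x)>s(x)$, then $\varphi(x)>\varphi_0(x)$.

{\rm(iii)} Let $P$ be continuous and concave on a compact interval $J\subset(0,\infty)$. Suppose that $P\ge\varphi_0$ on $J$, that $P>\varphi$ at the endpoints, and that $P<\varphi$ somewhere. Let $\widetilde\varphi=\min\{\varphi,P\}$ on $J$ and $\widetilde\varphi=\varphi$ elsewhere. Then $\widetilde\varphi$ is a concave payoff, its value function satisfies $\widetilde V\le V$, and there is $x\in J$ with
\begin{equation}\label{fail}
P(x)<\varphi(x),\qquad \widetilde V(x,s(x))>P(x).
\end{equation}
\end{lemma}
\begin{proof}
(i) The function $\varphi$ is concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. It lies between $\varphi_0$ and a payoff, so it is a payoff. For $\chi\in\cA$ we have $V(x,s(x))\le V^\chi(x,s(x))=\chi(x)$. Taking the infimum gives $s_\varphi\ge s$.

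(ii) With $t=s_\varphi(x)>s_{\varphi_0}(x)$, we have $\varphi(x)=V(x,t)\ge V^{\varphi_0}(x,t)>\varphi_0(x)$.

(iii) The function $\widetilde\varphi$ is locally concave and $\varphi_0\le\widetilde\varphi\le\varphi$, so it is a concave payoff with $\widetilde V\le V$. It is not in $\cA$, by \eqref{least}. Hence $\widetilde V(x,s(x))>\widetilde\varphi(x)$ for some $x$. Since $\widetilde V(x,s(x))\le V(x,s(x))=\varphi(x)$, this $x$ satisfies \eqref{fail}.
\end{proof}

The next lemma explains the role of quadratic zeros. To keep the manager stopped for a time of order $d^2$, a bounded amount of extra concavity on an interval of length $2d$ is enough. Near a point of density of the quadratic zeros, the total extra concavity needed is negligible.

\begin{lemma}\label{lem:density}
For almost every $x_0\in Z(s)$, at least one of the inequalities
\begin{equation}\label{three}
\varphi(x_0)>\varphi_0(x_0),\qquad\varphi''(x_0)<0,\qquad\beta\varphi(x_0)>rx_0\varphi'(x_0)
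\end{equation}
fails. Consequently $s_\varphi=0$ almost everywhere on $Z(s)$.
\end{lemma}
\begin{proof}
Suppose that a regular point $x_0\in Z(s)$ has $s_\varphi(x_0)>0=s(x_0)$. Lemma \ref{lem:cut}(ii) gives the first inequality in \eqref{three}. Lemma \ref{lem:point}(i) gives $\cH\varphi(x_0)\le0$, which implies the other two. So the second assertion follows from the first.

The set $Z(s)$ is the union of the closed sets
\[
F_j=\{x>0:\ s(z)\le j(z-x)^2\mbox{ for all }z\ge0\},\qquad j=1,2,\dots
\]
Fix $F=F_j$, and note that $s(z)\le j\,{\rm dist}(z,F)^2$. It suffices to rule out \eqref{three} at a regular point $x_0\in F$ that is a point of density of $F$. Assume \eqref{three}, and put
\[
y_0=\varphi'(x_0),\qquad c=-\frac12\varphi''(x_0),\qquad m=\beta\varphi(x_0)-rx_0y_0,
\]
\[
\kappa=\frac{a^2y_0^2}{2c},\qquad\Lambda=\max\Big\{2\kappa j,\ \frac{a^2y_0^2}m\Big\}.
\]
Since $m>0$, there is $\omega>0$ such that
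\begin{equation}\label{omega}
\frac{a^2y^2}{2c}+rzy-\beta w\le\kappa,\qquad\frac{a^2y^2}{2\Lambda}+rzy-\beta w\le0
\end{equation}
whenever $|z-x_0|$, $|w-\varphi(x_0)|$ and $|y-y_0|$ are at most $\omega$.

Define a $C^{1,1}$ function $P_0$ by
\[
P_0(x_0)=\varphi(x_0),\qquad P_0'(x_0)=y_0,\qquad P_0''=-c-2\Lambda\mathbf 1_{\mathbb R\setminus F}\quad\mbox{a.e.}
\]
Because $x_0$ is a point of density of $F$,
\[
P_0(z)-\varphi(z)=\frac c2(z-x_0)^2+o\big((z-x_0)^2\big).
\]
Choose $J=[x_0-\delta,x_0+\delta]\subset(0,\infty)$ so small that on $J$ we have $P_0-\varphi\ge\frac c4(z-x_0)^2$ and $P_0>\varphi_0$, while $|z-x_0|$, $|P_0-\varphi(x_0)|$ and $|P_0'-y_0|$ are at most $\omega/2$. Then choose $\theta>0$ with $V(\cdot,\theta)\le\varphi+c\delta^2/8$ at the endpoints of $J$.

For small $\eps>0$, Lemma \ref{lem:cut}(iii) applies to $P=P_0-\eps$. We have $\cH P\le\kappa$ almost everywhere on $J$ by \eqref{omega}, and $\widetilde V\le V\le P$ at the endpoints for $t\le\theta$. Lemma \ref{lem:comp}, applied to the payoff $\widetilde\varphi$, gives
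\begin{equation}\label{lip}
\widetilde V(z,t)\le P(z)+\kappa t,\qquad z\in J,\ 0\le t\le\theta .
\end{equation}

Let $x$ satisfy \eqref{fail}, and put $d={\rm dist}(x,F)$. The second inequality in \eqref{fail} forces $s(x)>0$, so $d>0$. The first gives $d\le|x-x_0|\le2\sqrt{\eps/c}$. On $[x-d,x+d]$ consider
\[
Q(z)=P(z)+\frac\Lambda2(z-x)^2 .
\]
The interior of this interval misses $F$, so $Q''=-c-\Lambda$ there. If $\eps$ is small enough, then the interval lies in $J$, $jd^2\le\theta$, and $Q$ and $Q'$ are within $\omega$ of $\varphi(x_0)$ and $y_0$. Thus $\cH Q\le0$ by \eqref{omega}. Also $Q\ge\widetilde\varphi$, and \eqref{lip} gives
\[
\widetilde V(x\pm d,t)\le P(x\pm d)+\kappa jd^2\le Q(x\pm d),\qquad t\le jd^2 .
\]
A second application of Lemma \ref{lem:comp} yields $\widetilde V(x,jd^2)\le Q(x)=P(x)$. Since $s(x)\le jd^2$, this contradicts \eqref{fail}.
\end{proof}

\begin{lemma}\label{lem:spread}
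Let $I$ be a valley of $s$ at level $\theta<T$. If $s_\varphi(x_1)=0$ for some $x_1\in I$, then $s_\varphi\le\theta$ on $I$.
\end{lemma}
\begin{proof}
Consider the open set
\[
\Omega=\{(y,t):\ y>0,\ \theta<t<T,\ -v_y(y,t)\in I\}.
\]
We claim that $v_t=\cL v$ almost everywhere in $\Omega$, including the part where $v=\psi$. If not, then by Lemma \ref{lem:dual} and $v_t\ge\cL v$ there is $(y_0,t_0)\in\Omega$ at which $v=\psi$, $v(\cdot,t_0)$ is twice differentiable, and $\cL v<0$. Put $x_0=-v_y(y_0,t_0)\in I$. By \eqref{contact}, $s_\varphi(x_0)\ge t_0>s(x_0)$, and so $\varphi(x_0)>\varphi_0(x_0)$.

For $A>v_{yy}(y_0,t_0)\ge0$, let
\[
P_0(x_0+h)=\varphi(x_0)+y_0h-\frac{h^2}{2A}.
\]
Using $\varphi(x_0)=v(y_0,t_0)+x_0y_0$, we find
\[
\cH P_0(x_0)=\cL v(y_0,t_0)+\frac{a^2}2y_0^2\big(A-v_{yy}(y_0,t_0)\big).
\]
Fix $A$ so that this is negative. Taking $y=y_0-h/A$ in the first formula of \eqref{conj} gives
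\[
V(x_0+h,t_0)\le P_0(x_0+h)-\frac{A-v_{yy}(y_0,t_0)}{2A^2}\,h^2+o(h^2).
\]
Choose a small interval $J\subset I$ centered at $x_0$, and then a small $\eps>0$. The function $P=P_0-\eps$ satisfies $\cH P\le0$ and $P\ge\varphi_0$ on $J$, and $P>V(\cdot,t_0)\ge\varphi$ at the endpoints. So Lemma \ref{lem:cut}(iii) applies, and Lemma \ref{lem:comp} gives $\widetilde V\le P$ on $J\times[0,t_0]$. As $s<t_0$ on $J$, this contradicts \eqref{fail}. The claim is proved.

By interior regularity, $v$ is smooth in $\Omega$, and $v_t$ is a nonnegative solution of $w_t=\cL w$ there. Suppose that $s_\varphi(x_2)>\theta$ for some $x_2\in I$. Pick $t\in(\theta,s_\varphi(x_2))$ and $y_1,y_2$ with $v_y(y_i,t)=-x_i$. Since $v_y(\cdot,t)$ is monotone, the horizontal segment from $(y_1,t)$ to $(y_2,t)$ lies in $\Omega$. By \eqref{contact} and Lemma \ref{lem:dual}(ii),
\[
v_t(y_2,t)=0<v_t(y_1,t).
\]
This contradicts the strong maximum principle.
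\end{proof}

\begin{theorem}\label{thm:least}
Let $g_0$ be a payoff and let $s\ge s_{g_0}$ be a barrier. Suppose that some payoff $g\ge g_0$ makes stopping optimal on $\{0<t\le s(x)\}$. Then there is a least concave payoff $\varphi\ge g_0$ with this property, and its critical horizon is the filling \eqref{fill}:
\[
s_\varphi=\widehat s .
\]
\end{theorem}
\begin{proof}
The least payoff is \eqref{least}, by Lemma \ref{lem:cut}(i). Theorem \ref{thm:nec} and Lemma \ref{lem:fill} give $s_\varphi\ge\widehat s$. Conversely, let $x$ lie in a good valley of $s$ at level $\theta<T$. By Lemma \ref{lem:density} this valley contains a zero of $s_\varphi$, so $s_\varphi(x)\le\theta$ by Lemma \ref{lem:spread}. Together with $s_\varphi\le T$, this gives $s_\varphi\le\widehat s$.
\end{proof}

To apply this theorem, let $\gamma_*\in(0,1)$ be the unique root of
\[
\frac{a^2}2\,\frac{\gamma_*}{1-\gamma_*}+r\gamma_*=\beta .
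\]
This is the exponent that separates Cases I and II from Cases III and IV in Guan-Li-Xu-Yi (2015). For $A,B>0$, formula \eqref{H} gives $\cH(A+Bx^{\gamma_*})=-\beta A$. Lemma \ref{lem:comp} on $(0,\infty)$ therefore shows that
\begin{equation}\label{always}
\mbox{the payoff }A+Bx^{\gamma_*}\mbox{ has critical horizon identically }T.
\end{equation}
Hence $\cA\ne\emptyset$ for every $s$ as soon as $g_0\le C(1+x^{\gamma_*})$. This covers \eqref{option} when $\gamma\le\gamma_*$.

\begin{theorem}\label{thm:char}
A subset of $[0,\infty)\times(0,T]$ is the exercise region of some payoff if and only if it equals $\{(x,t):0<t\le s(x)\}$ for a barrier $s$ satisfying {\rm(Z)}. In that case the payoff can be chosen strictly concave. In particular, the family of exercise regions does not depend on $r$, $\mu$, $\sigma$ or $\beta$.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{thm:nec}. For sufficiency, take $g_0(x)=\max\{1,x^{\gamma_*}\}$. Under the portfolio $\pi=(\sigma\sigma')^{-1}\mu X/(1-\gamma_*)$, wealth starting from $x>0$ is a nondegenerate geometric Brownian motion with $E[e^{-\beta t}X_t^{\gamma_*}]=x^{\gamma_*}$. Since $\mathbb P(X_t<1)>0$, we get $V^{g_0}(x,t)>x^{\gamma_*}$ for $t>0$. Also $V^{g_0}(x,t)\ge\varphi_0(x)>1$. Thus $s_{g_0}=0$ on $(0,\infty)$, and $s\ge s_{g_0}$. By \eqref{always}, $1+x^{\gamma_*}\in\cA$. Theorem \ref{thm:least} and Lemma \ref{lem:fill} give a payoff with $s_\varphi=\widehat s=s$.

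For strict concavity, fix $k>1$ with $k-1<a^2/(4\beta)$. Repeat the construction in the subclass of those $\chi\in\cA$ for which $\chi^k$ is concave. Its members are strictly concave, and it is stable under infima. Lemma \ref{lem:cut}(iii) remains true in this subclass when $P^k$ is concave. For a positive concave $P$ that is locally $C^{1,1}$, this means
\begin{equation}\label{power}
P\,|P''|\ge(k-1)(P')^2\quad\mbox{a.e.}
\end{equation}
Now $\cH P\le0$ and $P'>0$ imply $P|P''|\ge a^2(P')^2/(2\beta)$. So \eqref{power} holds for $1+x^{\gamma_*}$, and for the parabola in Lemma \ref{lem:spread} on a small interval $J$.

From Lemma \ref{lem:density} we need only the conclusion that $s_\varphi=0$ almost everywhere on $Z(s)$. For this, the perturbation is made only at points with $\cH\varphi(x_0)\le0$. At such a point $|P''|\ge c\ge a^2y_0^2/(4\beta\varphi(x_0))$, so \eqref{power} holds when $\delta$ and $\eps$ are small. Hence the least member of the subclass also has critical horizon $\widehat s=s$.
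\end{proof}

We illustrate the criterion in four cases.

\medskip
\noindent{\bf Case I: one free boundary.} Let $G:(0,T]\to(0,\infty)$ be nondecreasing and left continuous. The set $\{x=0\}\cup\{x\ge G(t)\}$ corresponds to a barrier with valleys $(0,G(\theta))$ and
\[
(0,G(0+))\subset Z(s)\subset(0,G(0+)].
\]
It is an exercise region if and only if $G(0+)>0$. The free boundary may therefore have jumps, flat pieces, or be a singular function.

\medskip
\noindent{\bf Case II: arbitrary sections.} Let $C\subset[0,\infty)$ be closed with $0\in C$, and let $s=T\mathbf 1_C$. Every valley lies in $Z(s)$. So $C\times(0,T]$ is an exercise region, even when it has uncountably many components.

\medskip
\noindent{\bf Case III: a valley with too few zeros.} If the zeros of $s$ in some valley form a null set, then $s$ is not a critical horizon. In particular, a component of the continuation region cannot open from a single wealth level at maturity.

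\medskip
\noindent{\bf Case IV: the exponent two is a threshold.} Starting from $[1,2]$, remove at step $i\ge1$ the open middle part of relative length $(i+1)^{-2}$ from every remaining interval. The resulting Cantor set $F$ has measure $1/2$, and every open interval that meets $F$ meets it in positive measure. For $\nu>0$ let $s(0)=T$ and
\[
s(x)=\min\{T,\ {\rm dist}(x,F)^\nu\},\qquad x>0 .
\]
If $\nu\ge2$, then $Z(s)=F$ and every valley meets $F$. So $s$ is a critical horizon. On the other hand, for each $i$, every $x\in F$ lies within $2^{-i}$ of the center $z$ of a gap with ${\rm dist}(z,F)\ge2^{-i-1}(i+1)^{-2}$. If $\nu<2$, it follows that $Z(s)=\emptyset$ and $\widehat s\equiv T$. In that case, any payoff that makes stopping optimal on $\{0<t\le s(x)\}$ makes it optimal everywhere.

\section{Recovery of the payoff from the free boundary}

The value function depends on $g$ only through its concave hull $\varphi$, and $g=\varphi$ on $\{s_g>0\}$. So the object to be recovered is $\varphi$. Its \emph{risk aversion measure} on $(0,\infty)$ is
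\[
\alpha=-d\log\varphi'_+ .
\]
The absolutely continuous part of $\alpha$ has the Arrow-Pratt coefficient $-\varphi''/\varphi'$ as its density. We note that if $\beta\ge r$, then every supergradient $y$ of $\varphi$ at $x>0$ satisfies
\begin{equation}\label{positive}
\beta\varphi(x)-rxy\ge\beta(\varphi(x)-xy)\ge\beta\varphi(0)>0 .
\end{equation}

\begin{lemma}\label{lem:zero}
Let $\varphi$ be a concave payoff and $N=\{s_\varphi=0\}$. Then $\cH\varphi=0$ almost everywhere on $N\setminus Z(s_\varphi)$. If $\beta\ge r$, the restriction of $\alpha$ to $N$ is absolutely continuous.
\end{lemma}
\begin{proof}
At a regular point $x\notin Z(s_\varphi)$ we have $\cH\varphi(x)\le0$ by Lemma \ref{lem:point}(i). If the inequality is strict, Lemma \ref{lem:point}(ii) applies to the Taylor polynomial plus $\eps(\cdot-x)^2$, and $x\notin N$. This proves the first claim.

By de la Vall\'ee Poussin's theorem (Saks (1937), Chapter IV), the singular part of $d\varphi'_+$ is carried by the points where $\varphi'_+$ jumps or has derivative $-\infty$. The same is true of $\alpha$, which has the same null sets. At such a point $x$ there is a supergradient $y$ with
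\[
\frac{\varphi(x+h)-\varphi(x)-yh}{h^2}\to-\infty\qquad\mbox{as }h\to0 .
\]
If $\beta\ge r$, then by \eqref{positive} the parabola $P(x+h)=\varphi(x)+yh-\Lambda h^2$ has $\cH P(x)<0$ for large $\Lambda$. Lemma \ref{lem:point}(ii) gives $x\notin N$.
\end{proof}

\begin{theorem}\label{thm:ident}
Let two payoffs have the same critical horizon $s$, concave hulls $\varphi_1,\varphi_2$ and risk aversion measures $\alpha_1,\alpha_2$. Let $I=(p,q)$ be a component of $\{s<T\}$. Assume one of the following:

{\rm(a)} the restrictions of $\alpha_1$ and $\alpha_2$ to $\{s=0\}\cap I$ are equal;

{\rm(b)} $\beta\ge r$, and $\varphi_1''/\varphi_1'=\varphi_2''/\varphi_2'$ almost everywhere on $Z(s)\cap I$.

\noindent Then
\begin{equation}\label{ratio}
\sup_I\frac{\varphi_1}{\varphi_2}\le\max\Big\{\frac{\varphi_1(p)}{\varphi_2(p)},\ \limsup_{x\uparrow q}\frac{\varphi_1(x)}{\varphi_2(x)}\Big\}.
\end{equation}
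In particular, if $\varphi_1/\varphi_2\to1$ at both ends of $I$, then $\varphi_1=\varphi_2$ on $I$.
\end{theorem}
\begin{proof}
Split $\{s=0\}\cap I$ into two Borel sets. Let $N_0$ consist of the common regular points with $\cH\varphi_1=\cH\varphi_2=0$, and let $N_1$ be the rest. Put
\[
R=\log(\varphi_1)'_+-\log(\varphi_2)'_+,\qquad\mbox{so that}\quad dR=\alpha_2-\alpha_1 .
\]
Then $|dR|(N_1)=0$. This is immediate under (a), and follows from Lemma \ref{lem:zero} under (b). Hence $R$ is continuous at each point of $N_1$. Moreover $R(N_1)$ is a Lebesgue null set. Indeed, $N_1$ is covered by open sets of arbitrarily small $|dR|$-measure, and the image under $R$ of an open interval has diameter at most the $|dR|$-measure of that interval.

It is therefore enough to prove $\varphi_1\le\lambda\varphi_2$ on $I$ when $\lambda$ exceeds the right side of \eqref{ratio} and $\log\lambda\notin R(N_1)$. Replacing $\varphi_2$ by $\lambda\varphi_2$ changes none of $s$, $N_0$, $N_1$. So we may assume that $\lambda=1$.

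Suppose that $\varphi_1-\varphi_2$ takes a value $m>0$ in $I$. Let $V_i$ and $v_i$ be the primal and dual value functions. Choose $\eps>0$ with $\eps(T+1/\beta)<m$, and consider
\[
D(x,t)=V_1(x,t)-V_2(x,t)+\eps t,\qquad x\in\overline I,\ 0\le t\le T .
\]
At a finite endpoint of $I$ we have $V_i=\varphi_i$, so $D\le\eps T<m$. If $q=\infty$, then $\varphi_1\le\lambda_1\varphi_2+C$ on $[0,\infty)$ for some $\lambda_1\in(0,1)$ and $C>0$. Hence $V_1\le\lambda_1V_2+C$, and $D\to-\infty$ as $x\to\infty$, uniformly in $t$. So $D$ attains its maximum at a point $(x_0,t_0)$ with $x_0\in I$, and
\begin{equation}\label{gap}
(V_1-V_2)(x_0,t_0)\ge m-\eps T>\eps/\beta .
\end{equation}
There are three possibilities.

\medskip
\noindent{\bf The case $t_0>s(x_0)$.} Take $y_0$ with $\partial_yv_2(y_0,t_0)=-x_0$. It is a supergradient of $V_2(\cdot,t_0)$ at $x_0$. By the maximality of $D$ and concavity, it is also a supergradient of $V_1(\cdot,t_0)$ there. Thus
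\[
v_i(y_0,t_0)=V_i(x_0,t_0)-x_0y_0,\qquad\partial_yv_i(y_0,t_0)=-x_0,\qquad i=1,2 .
\]
Let $w=v_1-v_2$. For $(y,t)$ near $(y_0,t_0)$ with $t\le t_0$, the point $x=-\partial_yv_1(y,t)$ lies in $I$, and \eqref{conj} gives
\[
w(y,t)+\eps t\le D(x,t)\le D(x_0,t_0)=w(y_0,t_0)+\eps t_0 .
\]
By \eqref{contact}, both $v_i$ are smooth solutions of $v_t=\cL v$ near $(y_0,t_0)$. At that point, therefore,
\[
-\eps\le w_t=\cL w\le-\beta w ,
\]
which contradicts \eqref{gap}.

\medskip
\noindent{\bf The case $t_0\le s(x_0)$ with $s(x_0)>0$.} Here $t_0<T$. We claim that
\[
V_2(x_0,t_0+h)-V_2(x_0,t_0)=o(h)\qquad\mbox{as }h\downarrow0 .
\]
If $t_0=0$, the difference vanishes for small $h$. If $t_0>0$, take $y_0$ with $\partial_yv_2(y_0,t_0)=-x_0$. The difference is nonnegative and at most $v_2(y_0,t_0+h)-v_2(y_0,t_0)$, which is $o(h)$ by \eqref{contact} and Lemma \ref{lem:dual}(ii). Since $V_1$ is nondecreasing in $t$, we get $D(x_0,t_0+h)>D(x_0,t_0)$ for small $h$, a contradiction.

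\medskip
\noindent{\bf The case $t_0=s(x_0)=0$.} Now $\varphi_1-\varphi_2$ has a positive local maximum at $x_0$. If $x_0\in N_0$, then at this point $\varphi_1>\varphi_2$, $\varphi_1'=\varphi_2'$ and $\varphi_1''\le\varphi_2''$. Hence $\cH\varphi_1<\cH\varphi_2$, although both are zero. If $x_0\in N_1$, then $R$ is continuous and nonzero at $x_0$. So $\varphi_1-\varphi_2$ is strictly monotone near $x_0$, again a contradiction.

\medskip
This proves \eqref{ratio}. The last assertion follows by exchanging the two payoffs.
\end{proof}

\begin{corollary}\label{cor:unique}
Let $\beta\ge r$. Let $s$ be a barrier satisfying {\rm(Z)} with $\{s<T\}=(0,M)$, where $0<M<\infty$, and let $0<c_0<c_1$. Then there is a concave payoff $\varphi$ with
\[
s_\varphi=s,\qquad\varphi(0)=c_0,\qquad\varphi(M)=c_1,\qquad\varphi''=0\ \mbox{ a.e. on }Z(s),
\]
and it is unique on $[0,M]$.
\end{corollary}
\begin{proof}
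Uniqueness is Theorem \ref{thm:ident}(b). For existence, let $\overline\varphi(x)=c_0+(c_1-c_0)(x/M)^{\gamma_*}$. Let $g_0=\varphi_0$ be the chord of $\overline\varphi$ on $[0,M]$, and let it equal $\overline\varphi$ beyond $M$. By Lemma \ref{lem:point}(i), $s_{g_0}=0$ on $(0,M)$, so $s_{g_0}\le s$. By \eqref{always}, $\overline\varphi\in\cA$. Theorem \ref{thm:least} gives $\varphi$ with $\varphi_0\le\varphi\le\overline\varphi$ and $s_\varphi=s$.

The function $\varphi-\varphi_0$ is concave and nonnegative on $[0,M]$. If it vanishes identically there, then $\varphi''=0$ on $(0,M)\supset Z(s)$. Otherwise it is positive on $(0,M)$. Then Lemma \ref{lem:density} and \eqref{positive} give $\varphi''=0$ almost everywhere on $Z(s)$.
\end{proof}

\begin{remark}\rm
Let $\beta\ge r$, and let $G$ be a single boundary as in Case I of Section 5, with $G(0+)>0$. By Corollary \ref{cor:unique} and Lemma \ref{lem:zero}, $G$ is the free boundary of a concave payoff that is affine on $[0,G(0+)]$ and takes prescribed values $0<c_0<c_1$ at $0$ and $G(T)$. This payoff is unique on $[0,G(T)]$. Thus concave hulls that begin with an affine piece, as the hull of \eqref{option} does, already produce every such boundary.
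\end{remark}

\begin{remark}\rm
Some hypothesis on risk aversion is needed in Theorem \ref{thm:ident}. If the construction in Corollary \ref{cor:unique} is carried out in the subclass used in the proof of Theorem \ref{thm:char}, it gives a strictly concave payoff with the same exercise region and the same values at $0$ and $M$. For a single boundary, this differs from the payoff of the previous remark.
\end{remark}

\section{Conclusions}

For the market and the payoffs of Section 2, the exercise regions are exactly those given by barriers all of whose valleys contain a set of quadratic zeros of positive measure. In financial terms, a principal can induce any such stopping rule by a contract written on wealth alone, without restricting the portfolio. If she asks for a rule that violates the condition, the manager will also stop in the filled valleys, and the least concave contract of Theorem \ref{thm:least} adds no stopping beyond that. Conversely, on each continuation interval of the initial date, the stopping rule determines the concave hull of the payoff once two boundary data are known, together with the risk aversion where early stopping never occurs. We have not determined which regions arise from smooth payoffs, and our proofs use the completeness of the market.

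\end{document}
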